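# Pathways Make Depth Easy: Learning Deep ReLU Supernets from One Label per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

In multipath multitask learning, a task builds its representation by choosing one module from every layer of a shared supernet. The known guarantees concern an exact empirical risk minimizer, and they need more samples per task as the supernet deepens. We show that deep ReLU supernets can be learned in polynomial time from a single noisy label per task, with unknown prediction heads.

For a supernet with polynomially many random orthogonal ReLU modules of dimension $d$ per layer, we recover every module to any accuracy, at every depth $L=O(d\log d)$. This range is sharp: beyond it, every estimator needs superpolynomially many samples per module. The number of tasks is nearly optimal in width and accuracy, and the result transfers to pathways that no training task used. When pathways also apply random signed gates to the neurons, we obtain a polynomial-time proper learner for arbitrary weights, arbitrary depth and any standardized input distribution. Without gates, that problem is cryptographically hard. Both algorithms need routing information, and both use it to turn the squared label into supervision for every hidden layer.

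## 1 Introduction

Multitask learning (MTL) pools related tasks to learn features that none of them could learn alone. Modular architectures let each task follow its own pathway through a large supernet. With $L$ layers of $K$ modules, only $KL$ modules are stored, yet $K^L$ representations are available.

Li and Oymak (2023) formalized this as Multipath MTL and bounded the risk of empirical risk minimization (ERM). They asked how upper and lower bounds depend on depth and width, and whether efficient algorithms such as the method of moments enjoy similar guarantees. For nonlinear modules the second question looks forbidding, since one pathway is already a deep network and the supernet contains exponentially many. We ask

> **Q:** Can the multiplicity of pathways make deep nonlinear representations computationally easy to learn?

We show that it can. Our contributions are as follows.

- **Efficient recovery.** Suppose the modules are random orthogonal ReLU blocks on $\mathbb R^d$, with $K\ge \mathrm{poly}(d)$ and $L=O(d\log d)$. Theorem 1 recovers all of them to accuracy $\varepsilon$ in polynomial time from
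$$T=\mathrm{poly}(d)\cdot K\log K/\varepsilon^2$$
tasks with one sample each. Corollary 1 gives transfer to unseen pathways.

- **The limit on depth.** Theorem 2 shows that every estimator needs $\Omega(K\max\{\varepsilon^{-2},e^{cL/d}\})$ samples. So our algorithm works at all depths where polynomially many samples per module can suffice.

- **Arbitrary weights.** If tasks also gate individual neurons at random, Theorem 3 learns every ReLU supernet by a closed-form estimator. It assumes nothing about the norms, ranks or conditioning of the weights.

## 2 Setup and Problem Formulations

**Notation.** $\|\cdot\|$ is the operator norm for matrices and the Euclidean norm for vectors and higher tensors. $\|\cdot\|_F$ is the Frobenius norm. We write $u_+$ for the entrywise ReLU and set $\rho(u)=\sqrt2\,u_+$. Running time counts real arithmetic operations.

**Setup.** A supernet $\phi$ has modules $\psi_\ell^k$ for $\ell\in[L]$ and $k\in[K]$. A pathway $\alpha\in[K]^L$ induces $\phi_\alpha=\psi_L^{\alpha[L]}\circ\dots\circ\psi_1^{\alpha[1]}$. Each of $T$ independent tasks draws a uniform pathway $\alpha$, a head $h$, an input $x$ and noise $\xi$, all independently. It supplies one example $(x,y)$, where
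$$y=\langle h,\phi_\alpha(x)\rangle+\xi .$$
Heads are hidden. Each entry of $\alpha$ is revealed independently with probability $q\in(0,1]$. The end-to-end guarantee of Li and Oymak (2023, Theorem 4) has $q=1$.

**Assumption 1.** $\mathbb E hh^\top=I$ and $\mathbb E\xi=0$. For a constant $c_0$, we have $\mathbb E\xi^4\le c_0$ and $\mathbb E\langle h,v\rangle^4\le c_0\|v\|^4$ for all $v$.

**Assumption 2.** The input is uniform on the unit sphere of $\mathbb R^d$. The modules are $\psi_\ell^k(z)=U_\ell^k\,\rho(W_\ell^kz)$, and all $2KL$ matrices are independent and Haar distributed on $O(d)$.

Call two such supernets *equivalent* if they are related by the following operations:

1. permuting the hidden units of a module;
2. for some $\ell<L$ and $O\in O(d)$, replacing every $U_\ell^k$ by $O^\top U_\ell^k$ and every $W_{\ell+1}^k$ by $W_{\ell+1}^kO$;
3. changing an output matrix $U_L^k$.

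The first two preserve every $\phi_\alpha$. The third rotates the final features, which a head can absorb.

**Problem (1): Supernet Recovery.** We say that $\hat\phi$ is *within* $\varepsilon$ of $\phi'$ if corresponding matrices differ by at most $\varepsilon$ in Frobenius norm. The goal is to find $\hat\phi$ within $\varepsilon$ of a supernet equivalent to $\phi$, written $\mathrm{dist}(\hat\phi,\phi)\le\varepsilon$.

**Problem (2): Transfer.** For a target task with pathway $\alpha$, head $h$ and input law $\mathcal D$, control the supernet bias
$$\mathrm{Bias}(\hat\phi)=\min_{\alpha',h'}\ \mathbb E_{x\sim\mathcal D}\big(\langle h,\phi_\alpha(x)\rangle-\langle h',\hat\phi_{\alpha'}(x)\rangle\big)^2 .$$

## 3 Main Results

### 3.1 Results for Supernet Recovery

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $L\le c_0d\log d$. There is a constant $C=C(c_0)$ with the following property. Let $d\ge C$, $K\ge d^C$, $\varepsilon\in(0,1)$ and*
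$$T\ge d^C\,\frac{K\log K}{q^3\varepsilon^2}.$$
*Then an algorithm running in time $\mathrm{poly}(T)$ returns $\hat\phi$ such that, with probability at least $1-1/d$, we have $\mathrm{dist}(\hat\phi,\phi)\le\varepsilon$ and there are $O_1,\dots,O_K\in O(d)$ with*
$$\sup_{\|x\|\le1}\ \mathbb E_\alpha\|\phi_\alpha(x)-O_{\alpha[L]}\hat\phi_\alpha(x)\|^2\le\varepsilon^2. \tag{1}$$

The probability is over the supernet, the data and the algorithm. The required width does not depend on $\varepsilon$.

**Theorem 2.** *Suppose Assumption 2 holds with $d\ge2$, and $h$ and $\xi$ are standard Gaussian. Give the learner $N$ samples per task, together with all pathways and heads. If it achieves $\mathrm{dist}(\hat\phi,\phi)\le\varepsilon\le1/4$ with probability at least $3/4$, then*
$$NT\ge \frac K9\max\Big\{\varepsilon^{-2},\ \exp\Big(\frac{3L}{8(d+2)}\Big)\Big\}.$$

We add three remarks.

- **Depth and width.** For sufficiently large polynomial width and fixed $\varepsilon\le 1/4$, polynomially many samples suffice if and only if $L=O(d\log d)$. Whenever they suffice, so does polynomial time. The dependence on $K$ and $\varepsilon$ is optimal up to $\log K$.

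- **One label per task.** The ERM bound of Li and Oymak contains $\sqrt{L\log K/N}$ and the complexity of the head, because it also fits each source task. At $N=1$ no source task can be fitted. The supernet is recovered nevertheless.

- **Routing.** The algorithm never uses more than three consecutive entries of a pathway at once.

### 3.2 Transfer to Unseen Pathways

**Corollary 1.** *On the event of Theorem 1, let $\mathcal D$ be any law on the unit ball. Let the target pathway be uniform, and let its head satisfy $\|h\|\le H$. Then $\mathbb E_\alpha\mathrm{Bias}(\hat\phi)\le H^2\varepsilon^2$.*

This follows from (1) with $\alpha'=\alpha$ and $h'=O_{\alpha[L]}^\top h$. The end-to-end bound of Li and Oymak is for linear modules and draws the target from the source pathways. Here the target is a source pathway with probability at most $T/K^L$.

## 4 Guarantees for Arbitrary Weights

Theorem 1 gets its diversity from the modules. We now take it from the pathways and let the weights be adversarial. Task-specific masks (Strezoski et al. 2019) and task-specific signs (Cheung et al. 2019) are established ways of routing tasks through shared weights, and we combine them.

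Let $W_\ell^k\in\mathbb R^{p_\ell\times p_{\ell-1}}$ be arbitrary, with all $p_\ell\le p$. A pathway now consists of a uniform $\alpha$ and gate vectors $s_\ell\in\mathbb R^{p_\ell}$ for $0\le\ell\le L$, and it is fully revealed. The gates are independent, equal to $0$ with probability $1/2$ and to each of $\pm\sqrt2$ with probability $1/4$. Set
$$z_0=x,\qquad z_\ell=\big(W_\ell^{\alpha[\ell]}(s_{\ell-1}\odot z_{\ell-1})\big)_+,\qquad \phi_{\alpha,s}(x)=s_L\odot z_L,$$
where $\odot$ is the entrywise product. The label is $y=\langle h,\phi_{\alpha,s}(x)\rangle+\xi$.

**Theorem 3.** *Let $x$ have any law with $\mathbb Ex_i^2=1$ for all $i$. Suppose $\mathbb Ehh^\top=I$, $\mathbb E\xi=0$, and $\mathbb E[y^4\mid\alpha[\ell]=k]\le B$ for all $\ell,k$, where $B\ge1$. Let $\varepsilon,\delta\in(0,1/2)$. For an absolute constant $C$, given*
$$T\ge CBK(Lp/\varepsilon)^4\log(KLp/\delta)$$
*tasks with one sample each, a polynomial-time algorithm returns a supernet of the same architecture such that, with probability at least $1-\delta$,*
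$$\mathbb E_{x,\alpha,s}\|\hat\phi_{\alpha,s}(x)-\phi_{\alpha,s}(x)\|^2\le\varepsilon^2 .$$

The weights enter only through the scale $B$ of the labels, and no product of Lipschitz constants appears.

Compare this with vanilla MTL, where $K=1$ and all gates equal $1$. With a constant input coordinate, the shared network can compute any Boolean circuit, including a pseudorandom function. If such functions exist (Goldreich et al. 1986), no polynomial-time learner has the corresponding guarantee.

## 5 Insights from Energy Conservation

**Labels supervise hidden layers.** Since $u_+^2+(-u)_+^2=u^2$, a sign-symmetric ReLU layer preserves squared norms on average. Averaging $y^2$ over the later routing choices therefore returns the squared norm of an intermediate feature, plus a constant. The signal does not decay with depth. Only its variance grows, at rate $e^{O(L/d)}$.

**Neighboring modules act as probes.** Put $e=\mathbf 1/\sqrt d$. The output of a module has constant correlation with its *output code* $a=Ue$. Its energy responds to the input along its *input code* $b=W^\top e$. We read all codes off the $K\times K$ table of mean energies for two adjacent layers. Correlating $y^2$ with the codes just before and after a module then reveals low-order moments of that module alone.

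**Errors do not compound.** Learning layers one after another can multiply the error at each step. We initialize all layers in parallel instead. This leaves a bias due to finite $K$, which a Newton-type iteration removes. The main technical step, Lemma 7, shows that the linearized moment equations of the entire supernet are polynomially well conditioned.

## 6 Related Work

- **Multitask Representation Learning.** The closest work is Li and Oymak (2023), which extends the single-representation theory of Maurer et al. (2016). Moments quadratic in the labels were used for one linear representation by Tripuraneni et al. (2021) and Kong et al. (2020). Schug et al. (2024) prove identifiability of modular hypernetworks with one hidden layer. They allow latent task codes, but assume infinite data per task and an exact minimizer.

- **Efficient Learning of Neural Networks.** Tensor methods learn one hidden layer (Janzamin et al. 2015) or one layer of experts (Makkuva et al. 2019). Recent fully polynomial algorithms handle positive sums of ReLUs (Diakonikolas et al. 2026; Zheng 2026). For deeper networks, Chen et al. (2021) need time exponential in the network size, and Daniely et al. (2023) reach constant accuracy at constant depth. Daniely (2026) uses labels for intermediate concepts. Ren et al. (2026) learn random hierarchy models with a sample size exponential in the number of levels. We treat near-linear depth with end-to-end labels, using routing information that those settings lack. Angluin et al. (2009) learn circuits by adaptively overriding wires, whereas our gates are passive and random.

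- **Techniques We Borrow.** Conservation of energy underlies the initialization of He et al. (2015). Its martingale form, the sign symmetrization and the role of $L/d$ appear in Hanin and Rolnick (2018) and Hanin and Nica (2020). Reading latent directions from an eigenspace follows Singer and Shkolnisky (2011) and Araya and De Castro (2019). We also use orthogonal tensor decomposition (Anandkumar et al. 2014), simulated moments (McFadden 1989) and the rescaling behind path norms (Neyshabur et al. 2015).

## 7 Discussion

Pathways give a computational benefit in addition to the statistical one. Our results leave several questions open. The exponent $C$ is large and unoptimized, and Theorem 1 does not cover constant width. Entirely hidden routing, $q=0$, is not treated. Finally, we do not know whether gradient descent exploits the same signal.

## Organization of the Supplementary Material

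1. Appendix A fixes notation and states the tools we cite.
2. Appendix B proves Theorems 1 and 2. The algorithm is given in B.2 and B.4.
3. Appendix C proves Theorem 3 and can be read on its own.

## A Useful Definitions

**Conventions.** We write poly for $d^{O(1)}$, with an exponent depending only on $c_0$. An error is *negligible* if, for any prescribed $D$, it is at most $d^{-D}$ once the constant $C$ of Theorem 1 is large enough. The symbol $\approx$ hides negligible errors. "With high probability" (w.h.p.) means failure probability at most $d^{-2}$. We use a bounded number of such events.

**Two expectations.** A module is a pair $\theta=(U,W)$, with codes $a=Ue$ and $b=W^\top e$. The rows of $W$ are $w_1,\dots,w_d$. For quantities along a pathway, $\mathbb E$ keeps the supernet fixed, while $\bar{\mathbb E}$ treats the modules $\theta_1,\dots,\theta_L$ on the pathway as independent Haar samples.

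**Along a pathway.** The features are $z_0=x,z_1,\dots,z_L$. The codes are $a_\ell,b_\ell$, and we set $a_0=x$. Let $D_{j,m}$ be the Jacobian of $z_m$ in $z_j$, computed with $\mathrm{ReLU}'(0)=0$. Put
$$V=\|z_L\|^2,\qquad g_j=2D_{j,L}^\top z_L,\qquad Z=\max_{j\le m}\|D_{j,m}\|.$$
Since $z_j=D_{0,j}x$, we have $\|z_j\|\le Z$ and $\|g_j\|\le2Z^2$.

**Energy.** Let $\omega(u)=\sum_iu_i|u_i|$ and
$$\mathcal E_W(z)=\|\rho(Wz)\|^2=\|z\|^2+\omega(Wz),\qquad \nabla\mathcal E_W(z)=2z+2\sum_i|\langle w_i,z\rangle|\,w_i .$$
The symmetry $W\to-W$ and backward induction give
$$\bar{\mathbb E}[V\mid x,\theta_{\le\ell}]=\|z_\ell\|^2,\quad \bar{\mathbb E}[g_\ell\mid x,\theta_{\le\ell}]=2z_\ell,\quad \bar{\mathbb E}[g_{\ell-1}\mid x,\theta_{\le\ell}]=\nabla\mathcal E_{W_\ell}(z_{\ell-1}).\tag{2}$$
Below, $u$ is uniform on the sphere and $v=\rho(u)$. The variable $\omega(u)$ is symmetric, bounded by $1$, and has variance $3/(d+2)$.

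**Cited tools.** Besides standard concentration inequalities, we use the following.

- **(F1)** (Yu et al. 2015.) Let a block of $r$ consecutive eigenvalues of a symmetric matrix be separated from the rest by $\gamma_0$. A symmetric perturbation of norm $\eta$ moves the corresponding eigenvector matrix by at most $2^{3/2}\sqrt r\,\eta/\gamma_0$ in Frobenius norm, up to right multiplication by an element of $O(r)$.

- **(F2)** (Li 1995.) The orthogonal polar factors of invertible matrices $X,Y$ differ by at most $2\|X-Y\|_F/(\sigma_{\min}(X)+\sigma_{\min}(Y))$ in Frobenius norm.

- **(F3)** (Funk–Hecke; see Dai and Xu 2013.) Let $\mathcal H_n$ be the spherical harmonics of degree $n$. The average of $Y\in\mathcal H_n$ over $\{w':\langle w,w'\rangle=t\}$ is $Q_n(t)Y(w)$, where $Q_n$ is the Gegenbauer polynomial with $Q_n(1)=1$. Here $Q_1(t)=t$ and $Q_3(t)=\frac{(d+2)t^3-3t}{d-1}$. For $n\ge1$, $-\frac1{d-1}\le Q_n(0)\le\frac3{d^2-1}$.

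- **(F4)** (Schur orthogonality.) If $F,F'$ are square integrable on the sphere, with components $F_n,F_n'\in\mathcal H_n$, then $\mathbb E_W\langle F,F'(W\cdot)\rangle^2=\sum_n\|F_n\|^2\|F'_n\|^2/\dim\mathcal H_n$.

## B Proofs in Section 3

### B.1 Supporting Lemmas

**Lemma 1 (Moments).** *(a) Given any two modules, $\bar{\mathbb E}Z^{24}\le\mathrm{poly}$. (b) W.h.p., every supernet within $d^{-3}$ of $\phi$ has $\mathbb EZ^{24}\le\mathrm{poly}$, given any $x$ and any two entries of $\alpha$.*

**Proof.** For unit vectors $z,\zeta$ we have $\|D\psi(z)\zeta\|^2=2\sum_i1[\langle w_i,z\rangle>0]\langle w_i,\zeta\rangle^2$. Flipping the signs of the rows shows that this has the law of $1+\omega(u)$, whose twelfth moment is $1+O(1/d)$. A conditioned layer contributes at most $2^{12}$. Multiplying over layers, each column of $D_{j,m}$ has 24th moment at most $2^{24}(1+O(1/d))^L\le\mathrm{poly}$. Summing over columns and over $j,m$ proves (a).

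For (b), replace the indicator by a linear ramp equal to $1$ above $-d^{-3}$ and to $0$ below $-2d^{-3}$. Let $f(W;z,\zeta)$ be the twelfth power of the resulting sum. The replacement matters with probability $O(d^{-3/2})$, so $\mathbb E_Wf\le1+O(1/d)$. Also $f\le2^{12}$, and $f$ is poly-Lipschitz in $(z,\zeta)$. Hoeffding's inequality on a net of size $e^{O(d\log d)}$ gives $\frac1K\sum_kf(W_\ell^k;z,\zeta)\le1+O(1/d)$ for all $\ell,z,\zeta$.

A module within $d^{-3}$ of $\theta_\ell^k$ satisfies $\|D\psi(z)\zeta\|^{24}\le f(W_\ell^k;z,\zeta)+O(d^{-3})$. The entries of $\alpha$ are independent, so the argument for (a) applies. ∎

**Lemma 2 (Self-averaging).** *Fix poly many functions $F$ of $x$ and the modules on a pathway, each with $\bar{\mathbb E}F^8\le\mathrm{poly}$. W.h.p., for all of them and all indices,*
$$\big|\mathbb E[F\mid\alpha[\ell]=k,\alpha[j]=i]-\bar{\mathbb E}[F\mid\theta_\ell=\theta_\ell^k,\theta_j=\theta_j^i]\big|\le\mathrm{poly}\cdot K^{-1/4}.$$
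*The same holds with one conditioned layer or none.*

**Proof.** We use the averaging device of Hoeffding (1963). Partition the pathways into orbits under adding $1$ modulo $K$ to all free entries. The $K$ pathways of an orbit use disjoint modules in the free layers. Given the fixed modules, their values of $\mathbb E_xF$ are therefore i.i.d.

By the Marcinkiewicz–Zygmund inequality, the error on one orbit has $L^8$ norm at most $\mathrm{poly}/\sqrt K$. The same bound holds for the average over orbits. Apply Markov's inequality and a union bound over $\mathrm{poly}\cdot K^2$ choices. ∎

Write $\Lambda(W)=\sum_iw_i^{\otimes3}$.

**Lemma 3 (Probes).** *There are an odd, rotation-equivariant cubic polynomial $P$ with values in symmetric 3-tensors and coefficients at most poly, and a symmetric matrix $\Sigma\succeq I/\mathrm{poly}$, such that for $\theta_\ell=(U,W)$,*
$$\bar{\mathbb E}[V\,P(a_{\ell-1})\mid\theta_\ell]=\Lambda(W),\qquad \bar{\mathbb E}[V\,b_{\ell+1}a_{\ell-1}^\top\mid\theta_\ell]=U\Sigma W .$$
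*The second identity is for $\ell<L$. Both $P$ and $\Sigma$ depend only on $d$ and on whether $\ell=1$.*

**Proof.** By equivariance and homogeneity,
$$\mathbb E_W[\mathcal E_W(z)\,b]=\gamma\|z\|z,\qquad\text{where }\gamma=\mathbb E[\omega(u)\langle u,e\rangle]=\sqrt d\,\mathbb E|u_1|^3\asymp1/d.\tag{3}$$
For $\ell\ge1$, the pair $(z_\ell,a_\ell)$ is distributed as $(\|z_{\ell-1}\|Uv,\,Ue)$ with independent factors. Put $t=\langle v,e\rangle/\|v\|$. By (F3), every positively 2-homogeneous $F$ and every $Y\in\mathcal H_n$ satisfy
$$\bar{\mathbb E}[F(z_\ell)Y(a_\ell)]=\kappa_n\mathbb E[F(u)Y(u)],\qquad\kappa_n=\mathbb E[\|v\|^2Q_n(t)].\tag{4}$$
As $d\to\infty$, $\|v\|\to1$ and $t\to\pi^{-1/2}$ in probability. Hence $\kappa_1$ and $\kappa_3$ are bounded below by a positive constant. For $\ell=0$, (4) holds with $\kappa_n=1$.

Define $(u\vee I)_{ijk}=u_i\delta_{jk}+u_j\delta_{ik}+u_k\delta_{ij}$ and $\nu=\mathbb E|u_1|^3u_2^2\asymp d^{-5/2}$. Comparison with Gaussian moments gives $\mathbb E|u_1|^5=4\nu$. Therefore
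$$\mathbb E[\omega(u)u^{\otimes3}]=\nu(\Lambda(I)+\mathbf 1\vee I),\qquad\mathbb E[\omega(u)u]=(d+3)\nu\mathbf 1 .$$
The entries of $Y_3(u)=u^{\otimes3}-\frac{u\vee I}{d+2}$ lie in $\mathcal H_3$. By (2) and (4), the first identity holds for
$$P(a)=\frac1\nu\Big(\frac{Y_3(a)}{\kappa_3}+\frac{a\vee I}{\kappa_1(d+2)(d+3)}\Big).$$

By (2)–(4), the second identity holds with $\Sigma=\gamma\kappa_1\mathbb E[\|v\|vu^\top]$. For a standard Gaussian vector $g$, integration by parts gives
$$\mathbb E\|g\|^3\cdot\mathbb E[\|v\|vu^\top]=2\,\mathbb E\Big[\|g_+\|\,\mathrm{diag}(1_{g>0})+\frac{g_+g_+^\top}{\|g_+\|}\Big]\succeq2\,\mathbb E[(g_1)_+]\,I .\qquad∎$$

### B.2 Initialization

Split the tasks into two halves. The first half is used to learn the codes.

**Lemma 4 (Codes).** *W.h.p. we can compute unit vectors $\hat a_\ell^k,\hat b_{\ell+1}^k$ such that, for each $1\le\ell<L$ and some $O\in O(d)$ depending on $\ell$,*
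$$\frac1K\sum_k\big(\|\hat a_\ell^k-O^\top a_\ell^k\|^2+\|\hat b_{\ell+1}^k-O^\top b_{\ell+1}^k\|^2\big)\approx0 .$$

**Proof.**

**• Step 1: The kernel.** Let $U$ belong to layer $\ell$ and $W$ to layer $\ell+1$, with codes $a$ and $b$. By (2), $\bar{\mathbb E}[V\mid\theta_\ell,\theta_{\ell+1}]=1+m(U,W)$, where $m(U,W)=\mathbb E\,\omega(WUv)$.

On the sphere, $\omega$ is odd and its linear component is $d\gamma\langle e,u\rangle$. Hence
$$m(U,W)=sd\langle a,b\rangle+r(U,W),\qquad s=\gamma\kappa_1\asymp1/d,$$
where $r$ comes from the harmonics of degree at least $3$. We have $|r|=O(1)$, and (3) and (4) give $\mathbb E_W[rb]=\mathbb E_U[ra]=0$.

The kernel $r$ is an average of the kernels $\omega_{\ge3}(WUv/\|v\|)$, with weights $\|v\|^2$ of mean one. So its Hilbert–Schmidt norm is at most $\|\omega\|_{L^2}=O(d^{-1/2})$. Since $\dim\mathcal H_n\gtrsim d^3$ for $n\ge3$, (F4) bounds its operator norm by $O(d^{-2})$. The fourth powers of its singular values thus sum to $O(d^{-5})$.

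**• Step 2: Finite width.** Let $M$ and $R$ be the $K\times K$ matrices with entries $m(U_\ell^k,W_{\ell+1}^i)/K$ and $r(U_\ell^k,W_{\ell+1}^i)/K$. Let $\mathsf A$ and $\mathsf B$ have rows $\sqrt{d/K}\,a_\ell^k$ and $\sqrt{d/K}\,b_{\ell+1}^k$. Then $M=s\mathsf A\mathsf B^\top+R$.

The quantity $\mathrm{tr}[(RR^\top)^2]$ has mean $O(d^{-5}+1/K)$, and replacing one module changes it by $O(1/K)$. McDiarmid's inequality gives $\|R\|=O(d^{-5/4})\le s/2$. Hoeffding's inequality gives $\mathsf A^\top\mathsf A\approx I\approx\mathsf B^\top\mathsf B$ and $\mathsf A^\top R\approx0$, $R\mathsf B\approx0$.

Let $\mathsf A_0,\mathsf B_0$ be the orthonormal polar factors of $\mathsf A,\mathsf B$. In operator norm,
$$M\approx M_0:=s\mathsf A_0\mathsf B_0^\top+(I-\mathsf A_0\mathsf A_0^\top)R(I-\mathsf B_0\mathsf B_0^\top).$$
The symmetric dilation $\left(\begin{smallmatrix}0&M_0\\M_0^\top&0\end{smallmatrix}\right)$ has top $d$ eigenvectors $\frac1{\sqrt2}\left(\begin{smallmatrix}\mathsf A_0\\\mathsf B_0\end{smallmatrix}\right)$, with a gap of at least $s/2$.

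**• Step 3: Finite data.** Take the $n\gtrsim q^2T$ tasks that reveal $\alpha[\ell]$ and $\alpha[\ell+1]$. Let $Y_t=\min(y_t^2,\tau)$, with average $\bar Y$, and let $E_{k,i}$ denote a matrix unit. Form
$$\hat M=\frac Kn\sum_tY_t\,E_{\alpha_t[\ell],\alpha_t[\ell+1]}-\frac{\bar Y}K\mathbf 1\mathbf 1^\top .$$
We have $\mathbb E[y^2\mid x,\alpha]=V+\mathbb E\xi^2$. By Lemma 1, truncation changes each conditional mean by at most $\mathrm{poly}/\tau$. Lemma 2 and the matrix Bernstein inequality give
$$\|\hat M-M\|\le\mathrm{poly}\cdot\big(\tau^{-1}+K^{-1/4}+\tau\sqrt{K\log K/n}\big).$$
This is negligible if we first take $\tau$ to be a large power of $d$ and then choose $C$.

Apply (F1) to the dilation of $\hat M$, and normalize the rows of its top eigenvector matrix. After rescaling, normalization at most doubles the distance to a unit vector. ∎

Replace $\phi$ by the equivalent supernet in which each $O$ of Lemma 4 is the identity and $U_L^k=I$. All good events about $\phi$, above and below, are invariant under equivalence, so this data-dependent choice is harmless.

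Define the *probe*
$$\pi_\ell=\big(P(a_{\ell-1}),\ b_{\ell+1}a_{\ell-1}^\top\big),$$
omitting the second component when $\ell=L$. Let $\hat\pi_\ell$ be the same expression with estimated codes and Monte Carlo estimates of $\nu,\kappa_1,\kappa_3$, minus its mean. This mean is a finite sum, or zero if $\ell=1$. Lemma 2 gives $\mathbb E\pi_\ell\approx0$, so $\mathbb E\|\hat\pi_\ell-\pi_\ell\|^2\approx0$. Neither probe depends on $\alpha[\ell]$.

From now on the probes are frozen functions of $(x,\alpha)$. For a candidate supernet $\phi'$, define its moments
$$\mu(\phi')_{\ell,k}=\mathbb E\big[\|\phi'_\alpha(x)\|^2\,\hat\pi_\ell\mid\alpha[\ell]=k\big].$$
We measure such arrays by their largest Euclidean norm over $(\ell,k)$.

Since $\hat\pi_\ell$ is centered, $\mu(\phi)_{\ell,k}=\mathbb E[y^2\hat\pi_\ell\mid\alpha[\ell]=k]$. For each $(\ell,k)$, the second half contains $\gtrsim q^3T/K$ tasks that use this module and reveal the needed entries. By Lemma 1, entrywise median-of-means yields, w.h.p., an estimate with
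$$\|\hat\mu-\mu(\phi)\|\le\mathrm{poly}\cdot\sqrt{K\log K/(q^3T)}\le\mathrm{poly}\cdot d^{-C/2}\varepsilon.\tag{5}$$

**Lemma 5 (Warm start).** *From $\hat\mu$ we can w.h.p. compute a supernet $\phi_0$ within negligible distance of $\phi$, after permuting the hidden units of $\phi$.*

**Proof.** By Lemmas 1–3 and Cauchy–Schwarz, $\hat\mu_{\ell,k}=(\hat\Lambda,\hat S)\approx(\Lambda(W),U\Sigma W)$. We may take $\hat\Lambda$ symmetric.

For a standard Gaussian $\zeta$, the matrix $\Lambda(W)(\zeta,\cdot,\cdot)=\sum_i\langle w_i,\zeta\rangle w_iw_i^\top$ has i.i.d. standard normal eigenvalues. Redraw $\zeta$ until $\|\zeta\|\le d$ and the eigenvalues of $\hat\Lambda(\zeta,\cdot,\cdot)$ are $d^{-3}$-separated. Each draw succeeds with probability at least $1/2$.

By (F1), the eigenvectors are then $\approx\pm w_i$. Choose their signs so that $\hat\Lambda(w,w,w)>0$, and use them as the rows of $\hat W$. For $\ell<L$, let $\hat U$ be the polar factor of $\hat S\hat W^\top$ and apply (F2). For $\ell=L$, set $\hat U=I$. ∎

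### B.3 Stability of the Moment Equations

A *direction* $\Delta$ assigns skew-symmetric matrices $(A_\ell^k,B_\ell^k)$ to each module, with $A_L^k=0$. Let $\|\Delta\|$ be the largest of their Frobenius norms. We write $\phi'e^\Delta$ for the supernet obtained from $\phi'$ by replacing each $(U,W)$ with $(e^AU,We^B)$. Define
$$\big(J(\phi',\pi')\Delta\big)_{\ell,k}=\mathbb E\Big[\pi'_\ell\sum_{j=1}^L\big(\langle g_j,A_j^{\alpha[j]}z_j\rangle+\langle g_{j-1},B_j^{\alpha[j]}z_{j-1}\rangle\big)\ \Big|\ \alpha[\ell]=k\Big],$$
with $g_j,z_j$ computed in $\phi'$. Put $J=J(\phi,\pi)$.

Let $\mathcal G$ be the space of directions with $B_1^k=0$ and $A_\ell^k=-B_{\ell+1}^i$ for all $\ell<L$ and all $k,i$. These generate operation 2 of Section 2, and $J$ vanishes on them.

Let $\partial\Lambda_W[B]$ be the derivative of $\Lambda(We^{tB})$ at $t=0$. In the basis $w_1,\dots,w_d$, its only nonzero entries are the $(i,i,j)$ entries $w_i^\top Bw_j$ for $i\ne j$, and their permutations. Hence $\partial\Lambda_W^*\partial\Lambda_W$ is three times the identity on skew matrices.

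The next lemma will show that errors in earlier layers can imitate a perturbation of the $W$'s only if that perturbation is a common rotation.

**Lemma 6 (Rigidity).** *Let $d\ge5$. Let $\lambda$ be a bounded odd map from the sphere to symmetric 3-tensors, and let $H(W)=\sum_l\lambda(w_l)$. Let $\eta$ be the $L^2$ norm, over Haar $W$, of the distance from $H(W)$ to the range of $\partial\Lambda_W$. Then a single skew matrix $\bar B$ satisfies $\|H(W)+\partial\Lambda_W[\bar B]\|_{L^2}\le\mathrm{poly}\cdot\eta$.*

**Proof.** Write $H(ijk)$ and $\lambda_l(ijk)$ for the entries of $H(W)$ and $\lambda(w_l)$ in the basis of rows. Let $\simeq$ hide an $L^2$ error $O(\eta)$. For distinct $i,j,k$, the hypothesis gives
$$H(ijk)\simeq0,\qquad H(iii)\simeq0,\qquad H(iij)+H(jji)\simeq0 .$$

Multiply the rows by independent random signs, which preserves the law of $W$. Since $\lambda$ is odd, each left side becomes a polynomial in the signs. By Parseval's identity, each of its coefficients is $\simeq0$. With $t(i,j)=\lambda_j(iij)$ and $f(i,j)=\lambda_i(iij)$, we obtain
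$$\lambda_l(ijk)\simeq0,\qquad\lambda_l(iij)\simeq0\ \ (l\ne i,j),\qquad t(i,j)\simeq-t(j,i),\qquad f(i,j)\simeq-f(j,i).$$

Replacing $w_i,w_k$ by $(w_i\pm w_k)/\sqrt2$ also preserves the law of $W$. The first relation therefore gives
$$t(i,j)-t(k,j)=\lambda(w_j)(w_i+w_k,\,w_i-w_k,\,w_j)\simeq0 .$$
It follows that
$$t(i,j)\simeq t(k,j)\simeq-t(j,k)\simeq-t(i,k)\simeq t(k,i)\simeq t(j,i)\simeq-t(i,j).$$
So $t\simeq0$, and $H(iij)=f(i,j)+O(d\eta)$ in $L^2$.

It remains to show that $f$ is nearly bilinear. For any skew $\bar B$, we can write $f(i,j)+w_i^\top\bar Bw_j=\langle\beta(w_i),w_j\rangle$ with $\beta(w)\perp w$. Choose $\bar B$ so that $X(w)=\beta(w)w^\top$ has a symmetric mean. The symmetric and skew parts $X_s,X_a$ each have squared $L^2$ norm $\|\beta\|_{L^2}^2/2$, and $X_a$ has mean zero.

Let $\mathcal R$ denote averaging over the equator of $w$. For a random orthonormal pair $(w,w')$, (F3) gives
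$$\mathbb E\langle\beta(w),w'\rangle\langle\beta(w'),w\rangle=\langle X_s,\mathcal RX_s\rangle-\langle X_a,\mathcal RX_a\rangle\ge-\frac{\|\beta\|_{L^2}^2}2\Big(\frac1{d-1}+\frac3{d^2-1}\Big).$$
Also $\mathbb E\langle\beta(w),w'\rangle^2=\|\beta\|_{L^2}^2/(d-1)$. For $d\ge5$ these imply
$$\mathbb E\big(f(i,j)+f(j,i)\big)^2\ge\tfrac12\mathbb E\langle\beta(w),w'\rangle^2 .$$
Thus $f(i,j)\simeq-w_i^\top\bar Bw_j$. Summing over the entries of $H$ finishes the proof. ∎

**Lemma 7 (Stability).** *W.h.p., every direction satisfies $\min_{\Gamma\in\mathcal G}\|\Delta-\Gamma\|\le\mathrm{poly}\cdot\|J\Delta\|$.*

**Proof.** Let $\|\Delta\|\le1$. In this proof only, $\approx$ hides an error $\mathrm{poly}\cdot(\|J\Delta\|+K^{-1/8})$, and $\approx_2$ hides the same error in root mean square over $k$. We show that the distance from $\Delta$ to $\mathcal G$ is $\approx0$. Since $J\mathcal G=0$, applying this to directions whose norm and distance to $\mathcal G$ both equal $1$ proves the lemma.

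**• Step 1: Passing to Haar measure.** Define the kernels
$$\mathcal K_{\ell j}(\theta,\theta')[A,B]=\bar{\mathbb E}\big[\pi_\ell\big(\langle g_j,Az_j\rangle+\langle g_{j-1},Bz_{j-1}\rangle\big)\mid\theta_\ell=\theta,\ \theta_j=\theta'\big],$$
with a single argument when $j=\ell$. They are bounded by poly, by Lemma 1. Applying Lemma 2 to the entries of $\pi_\ell\otimes g_jz_j^\top$ gives, for every $\ell,k$,
$$\mathcal K_{\ell\ell}(\theta_\ell^k)[A_\ell^k,B_\ell^k]+\sum_{j\ne\ell}\frac1K\sum_i\mathcal K_{\ell j}(\theta_\ell^k,\theta_j^i)[A_j^i,B_j^i]\approx0.\tag{6}$$

For each layer $\ell$, form a list of functions of $\theta=(U,W)$. Start with the constant $1$ and the entries of $\mathcal K_{\ell j}(\theta,\theta_j^i)$ and $\mathcal K_{j\ell}(\theta_j^i,\theta)$ for $j\ne\ell$ and $i\in[K]$. Multiply these by all monomials of degree at most $6$ in $(U,W)$.

The list has $\mathrm{poly}\cdot K$ members, each bounded by poly and independent of the modules of layer $\ell$. By Hoeffding's inequality, w.h.p. all their empirical inner products over $\theta_\ell^1,\dots,\theta_\ell^K$ are within $\mathrm{poly}\cdot K^{-1/4}$ of the Haar inner products.

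The same then holds for all linear combinations whose coefficients have absolute sum at most poly, however those coefficients are chosen. Call such combinations *admissible*.

**• Step 2: The tensor component of (6).** For skew $B$, the quantity $\langle\nabla\mathcal E_W(z),Bz\rangle$ has mean zero in two situations:

- (i) when $z$ is rotation invariant, because it is a derivative along a rotation;
- (ii) when $W$ is Haar, because $\mathbb E_W\nabla\mathcal E_W(z)=2z$.

By (2), all $A$-terms with $j\ge\ell$ vanish. The $B$-term with $j=\ell$ equals $\partial\Lambda_W[B]$, by differentiating Lemma 3. The $B$-terms with $j>\ell+1$ vanish by (i), since $U_{j-1}$ is Haar and independent of the probe.

Put $z=z_{\ell-1}$ and $a=a_{\ell-1}$. The $B$-term with $j=\ell+1$ is
$$\mathcal K(\theta,W')[B]=\bar{\mathbb E}\big[P(a)\,\langle\nabla\mathcal E_{W'}(U\rho(Wz)),\,BU\rho(Wz)\rangle\big].$$
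It has mean zero over $U$ by (i), and mean zero over $W'$ by (ii).

For $j<\ell$, propagate the perturbation forward to a vector $\dot z$ at layer $\ell-1$. By (2), the term is
$$\bar{\mathbb E}[P(a)\langle\nabla\mathcal E_W(z),\dot z\rangle]=2\bar{\mathbb E}[P(a)\langle z,\dot z\rangle]+2\sum_l\bar{\mathbb E}\big[P(a)\,|\langle w_l,z\rangle|\,\langle w_l,\dot z\rangle\big].$$
The first summand is zero. If $j<\ell-1$, this is because $\langle z,\dot z\rangle$ does not depend on the Haar matrix $U_{\ell-1}$ and $P$ is odd. If $j=\ell-1$, then $a$ is fixed, the $A$-part is $\langle z,Az\rangle=0$, and the $B$-part vanishes by (i).

Altogether, at $(U,W)=\theta_\ell^k$,
$$\partial\Lambda_W[B_\ell^k]+H_\ell(W)+F_\ell(U,W)\approx0,\qquad F_\ell(\theta)=\frac1K\sum_i\mathcal K(\theta,W_{\ell+1}^i)[B_{\ell+1}^i].\tag{7}$$
Here $H_\ell$ has the form required by Lemma 6, $\mathbb E_UF_\ell=0$, and $H_1=F_L=0$.

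**• Step 3: The matrices $B$ are nearly constant in each layer.** Apply the projection $\Pi_W=\mathrm{Id}-\frac13\partial\Lambda_W\partial\Lambda_W^*$ to (7). This removes the first term. The function $\Pi_W(H_\ell+F_\ell)$ is admissible, so its Haar $L^2$ norm is $\approx0$. Averaging over $U$ and using Jensen's inequality, the same holds for $\Pi_WH_\ell$.

Lemma 6 now provides $\bar B_\ell$ with $H_\ell\approx-\partial\Lambda_W[\bar B_\ell]$ in Haar $L^2$. Its norm is at most poly, and we take $\bar B_1=0$. By admissibility, this approximation also holds in root mean square over the sample. So (7) gives
$$B_\ell^k\approx_2\tilde B_\ell(\theta_\ell^k),\qquad\text{where }\tilde B_\ell(U,W)=\bar B_\ell-\tfrac13\partial\Lambda_W^*F_\ell(U,W).$$

Substitute this into the definition of $F_{\ell-1}$ and pass to Haar measure again. For every $i$,
$$F_{\ell-1}(\theta_{\ell-1}^i)\approx\mathbb E_{U,W}\,\mathcal K(\theta_{\ell-1}^i,W)[\tilde B_\ell(U,W)]=\mathbb E_W\,\mathcal K(\theta_{\ell-1}^i,W)[\bar B_\ell]=0 .$$
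This argument treats each layer separately, so errors do not compound. Every $F_\ell$ is $\approx0$ on its sample, and hence $B_\ell^k\approx_2\bar B_\ell$.

Subtract from $\Delta$ the element of $\mathcal G$ whose $B$-components are the $\bar B_\ell$. This leaves $J\Delta$ unchanged and keeps $\|\Delta\|\le\mathrm{poly}$, so (6) still holds. We now have $B_\ell^k\approx_20$.

**• Step 4: The matrix component of (6).** Let $\ell<L$. All $B$-terms are $\approx_20$. The $A$-terms with $j>\ell$ vanish by (2). The one with $j=\ell$ equals $AU\Sigma W$, by differentiating Lemma 3.

The $A$-terms with $j<\ell-1$ also vanish. To see this, multiply the Haar matrix $W_{j+1}$ on the right by the reflection along $Az_j$. This reflection fixes $z_j$, so the later features and the probe are unchanged, while $\langle g_j,Az_j\rangle$ changes sign.

The term with $j=\ell-1$ depends on $\theta'=(U',W')$ only through $U'$, because $z_{\ell-2}$ is rotation invariant. Call it $\mathcal K'(\theta,U')[A]$. With $\chi(\cdot)=\gamma\|\rho(\cdot)\|\rho(\cdot)$, equation (3) gives
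$$U^\top\mathcal K'(\theta,U')[A]\,W^\top=\bar{\mathbb E}\big[D\chi(Wz)\,WAz\,(Wa)^\top\mid U_{\ell-1}=U'\big].$$
Permuting the rows of $W$ conjugates the right side by the same permutation. Its Haar mean over $W$ thus commutes with all permutations. That mean lies in the span of $I$ and $ee^\top$, and in particular it is symmetric.

Put $G_\ell(\theta)=\frac1K\sum_i\mathcal K'(\theta,U_{\ell-1}^i)[A_{\ell-1}^i]$, with $G_1=0$. Then (6) reads
$$A_\ell^kU\Sigma W+G_\ell(U,W)\approx_20\qquad\text{at }(U,W)=\theta_\ell^k.\tag{8}$$
Multiply by $U^\top$ on the left and $W^\top$ on the right, and take skew parts. The map $\mathcal L(X)=(X\Sigma+\Sigma X)/2$ on skew matrices has an inverse of norm at most poly. Therefore
$$A_\ell^k\approx_2\tilde A_\ell(\theta_\ell^k),\qquad\text{where }\tilde A_\ell=-U\,\mathcal L^{-1}\big(\mathrm{skew}(U^\top G_\ell W^\top)\big)\,U^\top .$$
The function $\tilde A_\ell$ is admissible, and $\mathbb E_W\tilde A_\ell=0$ by the previous paragraph. Hence, for $\ell+1<L$ and every $i$,
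$$G_{\ell+1}(\theta_{\ell+1}^i)\approx\mathbb E_{U,W}\,\mathcal K'(\theta_{\ell+1}^i,U)[\tilde A_\ell(U,W)]=0 .$$
Now (8) gives $A_\ell^k\approx_20$ in every layer.

**• Step 5: Every module.** The sum over $j\ne\ell$ in (6) involves only averages over modules. By Steps 3 and 4 it is $\approx0$ for each $(\ell,k)$. The tensor component of (6) then gives $B_\ell^k\approx0$, and the matrix component gives $A_\ell^k\approx0$. ∎

**Lemma 8 (Continuity).** *For every $D$ there is $D'$ such that, for $C$ large enough, the following holds w.h.p. Every $\phi'$ within $d^{-D'}$ of $\phi$ satisfies $\|(J(\phi',\hat\pi)-J)\Delta\|\le d^{-D}\|\Delta\|$ for all $\Delta$.*

**Proof.** Replacing $\hat\pi$ by $\pi$ has a negligible effect, by Cauchy–Schwarz and Lemma 1. It remains to compare $g_jz_j^\top$ in the two supernets. Call $(x,\alpha)$ *bad* if, in $\phi$, either $Z>R$ or some preactivation has absolute value below $1/R$.

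Under $\bar{\mathbb E}$, even given one module, $W_1x$ and the matrices $W_{j+1}U_j$ are independent and uniformly distributed. So the preactivation of layer $j$ is $\|z_{j-1}\|u^{(j)}$ with i.i.d. uniform unit vectors $u^{(j)}$, and $\|z_j\|^2=\prod_{i\le j}(1+\omega(u^{(i)}))$.

Concentration on the sphere gives $\mathbb P(|\omega|>1/2)\le2e^{-cd}$. Symmetry gives $\mathbb E[(1+\omega)^{-1};|\omega|\le1/2]\le1+6/d$. Also $\mathbb P(|u_1|<R^{-1/2})=O(\sqrt{d/R})$. Markov's inequality and Lemmas 1 and 2 now yield
$$\mathbb P(\text{bad}\mid\alpha[\ell]=k)\le\mathrm{poly}\cdot(R^{-1/2}+e^{-cd}+K^{-1/4}).$$
By Lemma 1(b), bad pairs contribute at most poly times the square root of this bound.

Now let $(x,\alpha)$ be good, and let $\phi'$ be within $\delta<1/(7LR^3)$ of $\phi$. Freeze the activation pattern of $\phi$. Each layer map changes by at most $3\delta$. Expanding the products, each $D_{j,m}$ changes by at most
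$$\sum_{n\ge1}\binom LnR^{n+1}(3\delta)^n\le6LR^2\delta .$$
The preactivations therefore move by less than $1/R$. By induction over layers, the frozen pattern is the true pattern of $\phi'$. Thus $g_jz_j^\top$ changes by $O(LR^4\delta)$. Choose $R$ to be a large power of $d$, then choose $D'$, and then $C$. ∎

### B.4 Finalizing the Proof of Theorem 1

Let $S=\mathrm{poly}$ be the constant in Lemma 7, and put $\eta=c/S$ for a small absolute constant $c$. By Lemma 8, we can fix an inverse polynomial $\delta_0\le d^{-4}$ such that $J(\phi',\hat\pi)$ is within $\eta$ of $J$ whenever $\phi'$ is within $7\delta_0$ of $\phi$. For $C$ large enough, Lemma 5 supplies $\phi_0$ within $\delta_0$ of $\phi$.

By simulating pathways of $\phi_0$, compute $\hat J$ within $\eta$ of $J(\phi_0,\hat\pi)$. For $t=0,1,\dots$, set $\delta_t=2^{-t}\delta_0$ and do the following.

1. By simulation, compute $\hat\mu_t$ within $\eta\delta_t$ of $\mu(\phi_t)$.
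2. Minimize $\|\hat\mu-\hat\mu_t-\hat J\Delta\|$ over $\|\Delta\|\le2\delta_t$, to additive accuracy $\eta\delta_t$.
3. Set $\phi_{t+1}=\phi_te^\Delta$.

Step 2 is a convex program. All iterates stay within $5\delta_0$ of $\phi$, so the simulated variables have polynomial variance by Lemma 1(b). Each round takes time $\mathrm{poly}(d,K,1/\delta_t)$, and w.h.p. all simulations are accurate.

We claim that $\phi_t$ is within $\delta_t$ of a supernet $\tilde\phi$ equivalent to $\phi$, with all $U_L^k=I$, as long as $\|\hat\mu-\mu(\phi)\|\le\eta\delta_t$. Assume this for $t$. Taking matrix logarithms, $\tilde\phi=\phi_te^{\Delta^*}$ with $\|\Delta^*\|\le2\delta_t$. Equivalent supernets have the same $V$, so $\mu(\tilde\phi)=\mu(\phi)$.

For fixed $(x,\alpha)$, the features of $\phi_te^{s\Delta^*}$ are continuous and piecewise analytic in $s$. A preactivation that vanishes on an interval has derivative zero there. So the chain rule with $\mathrm{ReLU}'(0)=0$ is valid at all but finitely many $s$, and
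$$\mu(\phi)-\mu(\phi_t)=\int_0^1J(\phi_te^{s\Delta^*},\hat\pi)\Delta^*\,ds=J\Delta^*+O(\eta\delta_t).$$

Thus $\Delta^*$ has objective value $O(\eta\delta_t)$ in Step 2, and so does the computed $\Delta$. It follows that $\|J(\Delta-\Delta^*)\|=O(\eta\delta_t)$. Lemma 7 gives $\Delta=\Delta^*+\Gamma+O(c\delta_t)$, with $\Gamma\in\mathcal G$ and $\|\Gamma\|\le5\delta_t$. Hence $\phi_{t+1}$ is within $O(c\delta_t+\delta_t^2)\le\delta_t/2$ of $\tilde\phi e^\Gamma$, which is equivalent to $\phi$. This proves the claim.

Along the curve from $\phi_t$ to $\tilde\phi$, we have $\|dz_L/ds\|\le2LZ^2\|\Delta^*\|$. By Lemma 1(b) and equivalence, the left side of (1) for $\hat\phi=\phi_t$ is at most $\mathrm{poly}\cdot\delta_t^2$. Stop at the first $t$ for which this bound is at most $\varepsilon^2$ and $\delta_t\le\varepsilon$. By (5), for $C$ large enough, $\hat\mu$ is sufficiently accurate in all rounds up to this one. ∎

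### B.5 Proof of Theorem 2

Fix a rotation $R$ with $\|R-I\|_F=3\varepsilon$. Obtain $\phi'$ from $\phi$ by replacing $W=W_1^1$ with $WR$. The two supernets have the same law.

Equivalence changes $W$ only by a row permutation $\Pi$, and $\|\Pi W-WR\|_F\ge\min(3\varepsilon,2-3\varepsilon)>2\varepsilon$. So no output is correct for both supernets. The two data laws must therefore have expected total variation distance at least $1/2$.

Condition on everything except the noise, and let $m,m'\in\mathbb R^{NT}$ be the two vectors of mean labels. The total variation distance is at most $\|m-m'\|_2/2$. Hence $\mathbb E\|m-m'\|_2\ge1$, where the expectation includes the supernet. Only samples with $\alpha[1]=1$ contribute, and there are $NT/K$ of them on average.

For real $a,b$ we have
$$(a_+-b_+)^2+((-a)_+-(-b)_+)^2\le(a-b)^2.\tag{9}$$
So a Haar module satisfies $\mathbb E\|\psi(z)-\psi(z')\|^2\le\|z-z'\|^2$. This gives $1\le\mathbb E\|m-m'\|_2^2\le9\varepsilon^2NT/K$.

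Next, $\frac12(\sqrt{1+\omega}+\sqrt{1-\omega})\le1-\omega^2/8$, so $\bar{\mathbb E}\|z_L\|\le\exp(-\frac{3L}{8(d+2)})$. This gives
$$1\le\mathbb E\|m-m'\|_1\le\frac{2NT}K\exp\Big(-\frac{3L}{8(d+2)}\Big).\qquad∎$$

## C Proofs in Section 4

Within a layer $\ell$, let $W_{\cdot i}$ collect the $i$th columns of all $K$ modules. Give such arrays the norm $|w|^2=\frac1{2K}\sum_{k,j}(w_j^k)^2$.

**• Step 1: Normalization.** Process $\ell=L,\dots,2$ in this order. For each $i$, divide $W_{\cdot i}$ by its norm, and multiply row $i$ of every module in layer $\ell-1$ by that norm. If the norm is zero, set those rows to zero and use any unit column. The ReLU is positively homogeneous, so every $\phi_{\alpha,s}$ is preserved. We may thus assume $|W_{\cdot i}|=1$ in all layers $\ell\ge2$.

**• Step 2: Supervising each neuron.** For $\ell\ge1$, let $\mathcal F_\ell$ consist of $x$, $\alpha[1],\dots,\alpha[\ell]$ and $s_0,\dots,s_{\ell-1}$. We claim that
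$$\mathbb E\big[y^2\mid\mathcal F_\ell,(s_{\ell,j}^2)_j\big]=\mathbb E\xi^2+\sum_js_{\ell,j}^2z_{\ell,j}^2 .$$
For $\ell=L$ this follows from $\mathbb Ehh^\top=I$.

To pass from $\ell$ to $\ell-1$, first average over the $s_{\ell,j}^2$, which gives $\mathbb E\xi^2+\|z_\ell\|^2$. Then average over $\alpha[\ell]$ and the signs of $s_{\ell-1}$. Each preactivation is symmetric and cross terms vanish. So $\|z_\ell\|^2$ averages to $\sum_i|W_{\cdot i}|^2s_{\ell-1,i}^2z_{\ell-1,i}^2$, which proves the claim.

Put $\chi(s)=s^2-1\in\{\pm1\}$. Since $\mathbb E\chi(s)=0$ and $\mathbb E[\chi(s)s^2]=1$, the claim gives
$$\mathbb E[y^2\chi(s_{\ell,j})\mid\mathcal F_\ell]=z_{\ell,j}^2.\tag{10}$$

**• Step 3: Reading off a weight.** Fix $w=(W_\ell^k)_{ji}$, and let $v_i=\mathbb Ez_{\ell-1,i}^2$. Let $\tau=\mathrm{sign}(x_i)$ if $\ell=1$, and $\tau=1$ otherwise. Define the observable moments
$$F=\mathbb E[y^2\chi(s_{\ell,j})\chi(s_{\ell-1,i})\mid\alpha[\ell]=k],\qquad G=\mathbb E[y^2\chi(s_{\ell,j})\,\tau\,\mathrm{sign}(s_{\ell-1,i})\mid\alpha[\ell]=k].$$
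By (10) and the same symmetry, $F=w^2v_i/2$.

Given $z_{\ell-1}$, let $t=\sqrt2\,w|z_{\ell-1,i}|$. Let $R$ be the contribution of the other coordinates to the preactivation. It is symmetric and independent of $s_{\ell-1,i}$. By (10),
$$G=\tfrac14\mathbb E\big[(R+t)_+^2-(R-t)_+^2\big]=\tfrac18\mathbb E\big[(t+R)|t+R|+(t-R)|t-R|\big].$$
The last bracket is odd in $t$, and it is at least $2t^2$ when $t\ge0$. So $G$ has the sign of $w$, and $|G|\ge F$.

Put $\eta=(\varepsilon/(6Lp))^2$. There are at most $2KLp^2$ such moments, and each is the mean of a variable with variance at most $B$. With the stated $T$, median-of-means estimates all of them within $\eta$, with probability at least $1-\delta$. Set
$$\Omega=w\sqrt{v_i},\qquad\hat\Omega=\mathrm{sign}(\hat G)\sqrt{2\hat F_+}.$$
The sign can be wrong only if $F\le\eta$. In all cases $|\hat\Omega-\Omega|\le4\sqrt\eta$.

Output $\hat W=\hat\Omega$ in layer $1$, where $v_i=1$. In later layers, output $\hat W_{\cdot i}=\hat\Omega_{\cdot i}/|\hat\Omega_{\cdot i}|$, or any unit column if $\hat\Omega_{\cdot i}=0$. In those layers $|\Omega_{\cdot i}|=\sqrt{v_i}$, so normalization at most doubles the error. In every layer,
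$$\sum_iv_i|\hat W_{\cdot i}-W_{\cdot i}|^2\le4\sum_i|\hat\Omega_{\cdot i}-\Omega_{\cdot i}|^2\le32p^2\eta .$$

**• Step 4: Errors add across layers.** Let $\hat z_\ell$ be the features of the learned supernet, and put $E_\ell=(\mathbb E\|\hat z_\ell-z_\ell\|^2)^{1/2}$. Negating $s_{\ell-1}$ negates the preactivations of both supernets. By (9) and independence of the gates,
$$E_\ell^2\le\sum_i\mathbb E\big|\hat W_{\cdot i}\hat z_{\ell-1,i}-W_{\cdot i}z_{\ell-1,i}\big|^2 .$$
Write each difference as $\hat W_{\cdot i}(\hat z_{\ell-1,i}-z_{\ell-1,i})+(\hat W_{\cdot i}-W_{\cdot i})z_{\ell-1,i}$. We have $E_0=0$, and $|\hat W_{\cdot i}|=1$ for $\ell\ge2$. The triangle inequality gives $E_\ell\le E_{\ell-1}+6p\sqrt\eta$, so $E_L\le\varepsilon$.

The final gates have unit second moment. Hence $\mathbb E\|\hat\phi_{\alpha,s}(x)-\phi_{\alpha,s}(x)\|^2=E_L^2\le\varepsilon^2$, which proves Theorem 3. ∎
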